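\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Kb}{\overline{\mathcal{K}_v}}
\newcommand{\mt}{\widetilde{m}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{FDI Revisited: A Short Proof of the Feature-based
Data Inferability Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prompted by attribution and de-anonymization systems, Ji et al.\
gave conditions under which a prescribed fraction of target users
can each be narrowed down to $K$ candidates. In this paper, we give
a short, self-contained proof of this Feature-based Data
Inferability (FDI) result. First, we obtain a tail bound in one
chain of inequalities, by multiplying Markov's inequality by
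Jensen's. Then, we deduce all three forms of the result (binary
features, feature distance, and feature distribution) with the
original constants and failure probability. Finally, we examine the
hypotheses. An independence assumption left implicit in the original
is necessary. The original distance condition cannot be met in any
nontrivial instance, and our proof covers an extension of it that can.
\end{abstract}

\section{Introduction} \label{intro}

A feature-based inference system compares the features of an unknown
user with those of known users and reports a few likely identities.
Ji et al.\ \cite{fdi} studied when such a system must succeed. Their
main result is a sufficient condition for
\emph{$(\delta,K)$-inferability}, given in three forms (Theorems 1--3
of \cite{fdi}). Its proof passes through six lemmas and imports two
tail bounds: the Pedarsani--Grossglauser lemma \cite{pg} and a version
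of Hoeffding's inequality \cite{hoeffding}.

Two questions arise: can one argument give all three forms? and how
short can it be if the tail bound has to be proved as well? Our
answers make the following contributions.

\begin{itemize}
\item
We prove the only tail bound needed by multiplying the Laplace
transforms at $t$ and $-t$. Their product does not change when a
summand is translated, so each summand can be centered at the midpoint
of its range. The arithmetic--geometric mean (AM--GM) inequality then
does the work of Hoeffding's lemma.

\item
We derive each of the three theorems directly from this bound,
keeping the numbering of \cite{fdi}. No concentration result is
quoted and no constant is weakened.

\item
We show that the distance theorem of \cite{fdi} is vacuous as stated.
We therefore prove a non-vacuous extension, which contains the
original as a special case.
\end{itemize}

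Section \ref{problem} fixes the model, and Section
\ref{quantification} contains the whole proof. Section
\ref{discussion} compares it with earlier arguments and examines the
hypotheses. Section \ref{related} credits the ideas we use, and
Section \ref{conclusion} concludes.

\section{Problem Formalization} \label{problem}

We work in the setting of \cite{fdi}. There is a set $U$ of $n$
training users and a set $V$ of target users, and every user has a
vector of $N$ features. Let $\widetilde V \subseteq V$ consist of the
$\mt$ targets who also occur in $U$. Whenever a target
$v \in \widetilde V$ is under discussion, $u \in U$ denotes its true
match. The matching is fixed but hidden, and probabilities refer to
the features. An inference model $\M$ uses the features and the
parameters of the data model to list $K$ members of $U$ for each
target, where $1 \le K \le n$.

\begin{defn}
$(\delta,K)$-Inferable. For $\delta \in [0,1]$, we call $V$
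$(\delta,K)$-inferable if there is an $\M$ such that, with probability
at least $1 - N^{-2}$, at least $\delta\mt$ targets have their true
match on their list.
\end{defn}

The bound $N^{-2}$ is the one reached in the proofs of \cite{fdi}. It
tends to $0$ and is summable, so it gives the asymptotic guarantee
stated there, including the almost sure form that follows from the
Borel--Cantelli lemma. As in \cite{fdi}, $\delta\mt$ is rounded down
to an integer.

Fix any $V_\delta \subseteq \widetilde V$ of size $\delta\mt$ and, for
each $v \in V_\delta$, any $\Kb \subseteq U \setminus \{u\}$ of size
$n-K$. We call $(v,w)$ a \emph{rival pair} if $v \in V_\delta$ and
$w \in \Kb$. Each theorem below needs its hypothesis for just one
choice of these sets. With $\theta = (n-K)/n$, the number of rival
pairs is
\[
L = \delta\theta\mt n .
\]
Nothing has to be proved if $L = 0$ or $N = 1$. We thus assume
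$L \ge 1$ and $N \ge 2$, and put $\eps = 1/(LN^2)$.

\section{FDI Quantification} \label{quantification}

We begin with the two steps shared by all three theorems, and then
treat the data models in turn.

\subsection{Preliminary}

Each of our models gives every $x \in U$ a score $s_v(x)$ and lists
$K$ users of lowest score, breaking ties arbitrarily. If $u$ scores
strictly below all $n-K$ members of $\Kb$, it is listed. By the union
bound and $L\eps = N^{-2}$, the set $V$ is therefore
$(\delta,K)$-inferable once every rival pair satisfies
\begin{equation} \label{goal}
\Pr\big(s_v(w) - s_v(u) \le 0\big) \le \eps .
\end{equation}
We verify (\ref{goal}) with the following lemma.

\begin{lemma} \label{tail}
Let $S = \sum_i Z_i$ be a finite sum of independent random variables,
where $Z_i$ lies in an interval of length $r_i$. Suppose that
$\mu = \E S \ge 0$, $R > 0$, and $\sum_i r_i^2 \le R$. Then
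$\Pr(S \le 0) \le e^{-\mu^2/R}$.
\end{lemma}

{\em Proof}:
Let $t = 2\mu/R$ and $Y_i = t(Z_i - c_i)$, where $c_i$ is the midpoint
of the $i$th interval, so that $|Y_i| \le t r_i/2$. Multiply Markov's
inequality $\Pr(S \le 0) \le \E e^{-tS}$ by Jensen's inequality
$e^{t\mu} \le \E e^{tS}$. Both expectations factor by independence,
and the constants $e^{\pm t c_i}$ cancel:
\begin{align*}
e^{t\mu} \Pr(S \le 0)
& \le \prod_i \E e^{-Y_i} \, \E e^{Y_i} \\
& \le \prod_i (\E \cosh Y_i)^2 \le e^{t^2 R/4}.
\end{align*}
The second step is $ab \le (\frac{a+b}{2})^2$. The third is
$\cosh y \le e^{y^2/2}$, which holds term by term since
$(2k)! \ge 2^k k!$. Finally, $t^2R/4 - t\mu = -\mu^2/R$.
\hfill $\Box$

\subsection{Warmup: Binary Features}

Here all features lie in $\{0,1\}$ and the training vectors are given.
Each feature of $v$ agrees with that of $u$ with probability $p$,
independently across features.\footnote{In \cite{fdi}, independence is
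used tacitly: here, when counts of agreements are taken to be binomial,
and in Section \ref{cosine}, when the tail bound is applied to
$\sum_i X_i$. Section \ref{hyp} shows that it cannot be omitted in
either place.} Let $\Gamma_{x \oplus y}$ be the number of features on
which $x$ and $y$ differ.

\begin{theorem} \label{t1}
Suppose that $p \ne 1/2$ and that every rival pair satisfies
\[
\Gamma_{u \oplus w} \ge \frac{16 \ln N + 8 \ln (2L)}{(1-2p)^2}.
\]
Then $V$ is $(\delta,K)$-inferable.
\end{theorem}

{\em Proof}:
Take $s_v(x) = \operatorname{sgn}(2p-1)\, \Gamma_{v \oplus x}$. Only
the features on which $u$ and $w$ differ contribute to
$s_v(w) - s_v(u)$, and each contributes an independent $\pm 1$ variable
of mean $|2p-1|$. Lemma \ref{tail}, with $R = 4\Gamma_{u \oplus w}$,
bounds the probability in (\ref{goal}) by
$\exp(-(1-2p)^2 \Gamma_{u \oplus w}/4) \le \eps$.
\hfill $\Box$

The proof needs only
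$\Gamma_{u \oplus w} \ge 4\ln(LN^2)/(1-2p)^2$, which is less than half
of the stated threshold.

\subsection{General Quantification: Feature Distance} \label{distance}

Let $D_{v,x}$ be the random distance from $v$ to $x \in U$, and let
$\mu_{v,x} = \E D_{v,x}$. We allow the distance to consist of
$J \ge 1$ blocks:
\[
D_{v,x} = \sum_{i=1}^J d^i_{v,x}, \qquad
0 \le d^i_{v,x} \le \zeta^i_{v,x},
\]
where, for each $v$, the $J$ vectors $(d^i_{v,x})_{x \in U}$ are
independent. Put $\zeta_{v,x}^2 = \sum_i (\zeta^i_{v,x})^2$.

For $J = 1$ this says only that $D_{v,x} \in [0, \zeta_{v,x}]$, which
is exactly the model of \cite{fdi}. The case $J = N$ covers the $q$th
power of a weighted $\ell_q$ distance, when the training vectors are
given and the features of $v$ are bounded and independent.
For $v \in V_\delta$, write
\[
\mu_{\min} = \min_{w \in \Kb} (\mu_{v,u} - \mu_{v,w})^2, \qquad
\zeta = \max_{x \in \{u\} \cup \Kb} \zeta_{v,x}.
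\]
The expected distance $\mu_{v,u}$ of a true match is a parameter
available to $\M$, as $p$ was above. We will see that the case $J=1$
does not depend on this convention.

\begin{theorem} \label{t2}
Suppose that every $v \in V_\delta$ has $\mu_{\min} > 0$ and
\begin{equation} \label{dist}
\frac{1}{\zeta^2} \ge \frac{8 \ln N + 4 \ln (2L)}{\mu_{\min}}.
\end{equation}
Then $V$ is $(\delta,K)$-inferable.
\end{theorem}

{\em Proof}:
Take $s_v(x) = |D_{v,x} - \mu_{v,u}|$. For a rival pair, let
$A = D_{v,u} - \mu_{v,u}$ and $B = \pm(D_{v,w} - \mu_{v,u})$, with the
sign that makes $\E B \ge \sqrt{\mu_{\min}}$. If $|B| \le |A|$, then
$B + A \le 0$ or $B - A \le 0$. Each of $B \pm A$ has mean $\E B$ and
is a sum of $J$ independent terms lying in intervals of lengths
$r_i = \zeta^i_{v,u} + \zeta^i_{v,w}$. Here
$\sum_i r_i^2 \le 2\zeta_{v,u}^2 + 2\zeta_{v,w}^2 \le 4\zeta^2$. So
Lemma \ref{tail} bounds the probability in (\ref{goal}) by
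$2\exp(-\mu_{\min}/(4\zeta^2)) \le \eps$.
\hfill $\Box$

If all rivals of $v$ have $\mu_{v,w} > \mu_{v,u}$, the score $D_{v,x}$
works too, since its difference is $B - A$. If all have
$\mu_{v,w} < \mu_{v,u}$, the score $-D_{v,x}$ works, with difference
$B + A$. These are the two rules of \cite{fdi}, and neither needs the
value of $\mu_{v,u}$.

The original case $J = 1$ also has a degenerate proof. All the means
involved lie in $[0,\zeta]$, so $\mu_{\min} \le \zeta^2$, whereas
(\ref{dist}) demands $\mu_{\min} \ge (4 \ln 2)\zeta^2 > \zeta^2$. Thus
Theorem 2 of \cite{fdi} holds vacuously, whatever $\M$ is allowed to
know. With $J = N$ and $\zeta^i_{v,x} = 1$, by contrast, gaps of $cN$
between the means satisfy (\ref{dist}) as soon as
$c^2 N \ge 4\ln(2LN^2)$.

\subsection{General Quantification: Feature Distribution}
\label{cosine}

Let $g_x = (g_x^1, \dots, g_x^N) \ne 0$ be the weighted feature vector
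of $x$, and let $\cos(v,x) = g_v \cdot g_x / (\|g_v\| \|g_x\|)$. For a
rival pair, define
\[
X_i = g_v^i \big(\|g_w\| g_u^i - \|g_u\| g_w^i\big), \qquad
X = \sum_{i=1}^N X_i .
\]
The $X_i$ are assumed to be independent and to lie in $[l,h]$, where
$l < h$. Independence holds, for instance, when the training vectors
are given and $g_v$ has independent coordinates.

\begin{theorem} \label{t3}
Let $\xi \in (0,1)$, and suppose that every rival pair satisfies
\[
\mu = \E X \ge \frac{(h-l)\sqrt{N \ln (LN^2)}}{\xi}.
\]
Then $V$ is $(\delta,K)$-inferable.
\end{theorem}

{\em Proof}:
Take $s_v(x) = -\cos(v,x)$. Then
$s_v(w) - s_v(u) = X/(\|g_v\| \|g_u\| \|g_w\|)$ has the sign of $X$.
Lemma \ref{tail}, with $R = N(h-l)^2$, bounds the probability in
(\ref{goal}) by $e^{-\mu^2/R} \le \eps^{1/\xi^2} \le \eps$.
\hfill $\Box$

The proof also allows $\xi = 1$. Taking $|V_\delta| = 1$ in the three
theorems gives the single-user Top-$K$ statements (Lemmas 2, 4, and 6
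of \cite{fdi}).

\section{Discussion} \label{discussion}

\subsection{This Proof versus Earlier Proofs}

In \cite{fdi}, each data model is taken through three stages: one
rival, one target, and many targets. In the first two models the
argument also splits according to a sign. Above, the stages collapse
into (\ref{goal}) and the sign is absorbed into the score. Treating
the binary score difference as a single sum also removes the four-way
partition of the features and the Pedarsani--Grossglauser lemma.

Such a reorganization would still leave the real work inside
Hoeffding's inequality, and this is the part that Lemma \ref{tail}
shortens. The standard proof bounds $\E e^{t(Z - \E Z)}$ for a variable
$Z$ with range of length $r$. It reduces to a two-point law by
convexity, reparametrizes, differentiates the logarithm of the
transform twice, bounds the second derivative, and applies Taylor's
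theorem \cite{hoeffding}. A common variant bounds that derivative as a
variance under a tilted measure. Lemma \ref{tail} uses none of these
steps.

There are also two familiar calculus-free shortcuts: using
$|Z - \E Z| \le r$ with convexity, and introducing an independent copy
with a random sign. In their usual form both give $e^{t^2r^2/2}$, and
hence the tail $e^{-\mu^2/(2R)}$. This yields Theorem \ref{t3} only
for $\xi \le 1/\sqrt{2}$. Centering at the midpoint doubles that
exponent. The result is still half of Hoeffding's optimal exponent
$2\mu^2/R$, but it is the lower-tail constant used in \cite{fdi}, and
it gives all three theorems in full.

\subsection{Role of the Hypotheses} \label{hyp}

\emph{Independence.}
Theorems \ref{t1} and \ref{t3} fail if independence is simply dropped.
Let $N$ be even, $n = 2$, and $K = \mt = \delta = 1$. Let the training
vectors be the indicators of the two halves of the features. The target
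copies the entire vector of its match with probability $3/4$, and the
other vector otherwise. Then $p = 3/4$ and $\Gamma_{u \oplus w} = N$.
With $h = -l = \sqrt{N/2}$, we also have $\mu/(h-l) = N/8$. Both
numerical conditions therefore hold for large $N$. However, each of the
two possible observations has probability at least $1/4$ under either
matching. The error probabilities of any $\M$ under the two matchings
thus add up to at least $1/2$.

\emph{The parameter $\mu_{v,u}$.}
Condition (\ref{dist}) allows rivals on both sides of $\mu_{v,u}$, and
our extension then needs some information beyond the features. Let
$U = \{x_0, x_1, x_2\}$, where all features of $x_j$ equal $j/2$. Let
the only target be the zero vector, and let $K = \delta = 1$. Use the
$\ell_1$ distance with $J = N$ and $\zeta^i_{v,x} = 1$. Whichever user
is the match, $\mu_{\min} = N^2/4$ and $\zeta^2 = N$, so (\ref{dist})
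holds for large $N$. The features alone thus cannot determine the
match. In particular, if the match is $x_1$, both the nearest-user rule
and the farthest-user rule miss it.

\section{Related Work} \label{related}

\emph{Inferability and De-anonymization.}
Theorems \ref{t1} and \ref{t3} and the case $J = 1$ of Theorem \ref{t2}
are due to Ji et al.\ \cite{fdi}. We also keep their plan of ranking
the candidates and taking a union bound over pairwise errors. In
\cite{dehealth}, Ji et al.\ gave a related Top-$K$ analysis for online
health data. Earlier, Narayanan and Shmatikov \cite{ns} analyzed
score-based de-anonymization of sparse records, and Pedarsani and
Grossglauser \cite{pg} studied the matching of anonymized graphs. In
\cite{cmk}, Cullina, Mittal, and Kiyavash found the
information-theoretic threshold for aligning correlated random
databases, which is a different model.

\emph{Tail Bounds.}
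The statement of Lemma \ref{tail} is a weak form of Hoeffding's
inequality \cite{hoeffding}, and the exponential use of Markov's
inequality goes back to Bernstein and Chernoff. The product
$\E e^{tS}\, \E e^{-tS}$ is the quantity that appears in classical
symmetrization. The estimate $\E e^{Y} \E e^{-Y} \le \cosh^2 a$ for
$|Y| \le a$ is Kantorovich's inequality, and its proof by rescaling and
AM--GM is known; see Pt\'ak \cite{ptak}. The same factor
$\cosh^2(t/2) \le e^{t^2/4}$ drives Talagrand's concentration bound for
the Hamming distance \cite[Section 2.1]{talagrand}. Other elementary
routes to Chernoff bounds are surveyed by Mulzer \cite{mulzer}.
Kuszmaul \cite{kuszmaul} gives a combinatorial one that does not aim at
the constants in the exponent.

\textbf{Remark.}
Every inequality in the proof of Lemma \ref{tail} is classical, and
their combination may be folklore. Our contribution is the resulting
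proof of the FDI theorems, together with the analysis and extension of
the distance condition. We know of no earlier simplification of
\cite{fdi}.

\section{Conclusion} \label{conclusion}

We proved the three $(\delta,K)$-inferability theorems of Ji et al.,
with their original constants, from one union bound and one short
lemma. The lemma needs only the inequalities of Markov and Jensen,
AM--GM for two numbers, and $\cosh y \le e^{y^2/2}$. The same argument
more than halves the threshold for binary features and extends the
distance theorem to a setting in which its condition can be met.

\end{document}
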